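# A short proof of weak convergence to a common element of a fixed point set and finitely many zero point sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Zhang on a Mann-type iteration in a real Hilbert space. The iteration seeks a fixed point of a strict pseudocontraction that is also a zero of finitely many sums of an inverse-strongly monotone mapping and a maximal monotone operator. If such a point exists, then under Zhang's assumptions on the domains and parameters the iterates converge weakly to one, which is the strong limit of their projections onto the solution set. A single inequality gives both the descent estimate and the passage to weak limits for every operator involved, including the pseudocontraction. No demiclosedness principle or earlier convergence theorem is assumed.

**AMS Subject Classification:** 47H05; 47H09; 47J25.

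**Keywords:** forward-backward step, strict pseudocontraction, inverse-strongly monotone mapping, maximal monotone operator, weak convergence

## 1 Introduction and preliminaries

In what follows, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A *weak cluster point* of a sequence is the weak limit of a subsequence. The nearest-point projection onto a nonempty closed convex set $D$ is written $P_D$.

For $\mu>0$, a mapping $A:C\to H$ is *$\mu$-inverse-strongly monotone* when

$$\langle Ax-Ay,\,x-y\rangle\ge\mu\|Ax-Ay\|^2,\qquad \forall x,y\in C.$$

An operator $M:H\to2^H$, with domain $D(M)=\{x:Mx\ne\emptyset\}$, is *monotone* when $\langle f-g,u-v\rangle\ge0$ for all $f\in Mu$ and $g\in Mv$. It is *maximal monotone* when, in addition, it has no proper monotone extension. By Minty's theorem [1], a monotone $M$ is maximal exactly when $I+rM$ is onto for every $r>0$. The resolvent $(I+rM)^{-1}$ is then a single-valued mapping of $H$ into $D(M)$. We write

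$$(A+M)^{-1}(0)=\{p\in C:-Ap\in Mp\}.$$

For $\kappa\in[0,1)$, a mapping $S:C\to C$ is a *$\kappa$-strict pseudocontraction* when

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad\forall x,y\in C.$$

Its fixed point set is $F(S)$. The case $\kappa=0$ gives the nonexpansive mappings. With $g=(I-S)x-(I-S)y$, the left-hand side above equals $\|x-y\|^2-2\langle g,x-y\rangle+\|g\|^2$. The definition therefore says that

$$I-S\ \text{ is }\ \tfrac{1-\kappa}{2}\text{-inverse-strongly monotone}. \tag{1.1}$$

This observation goes back to Browder and Petryshyn [2].

Finally, $VI(C,A)$ is the set of $x\in C$ that solve the variational inequality $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

In 2003, Takahashi and Toyoda [3] treated a variational inequality and a fixed point problem by one iteration.

**Theorem 1.1.** *Suppose that $A:C\to H$ is $\mu$-inverse-strongly monotone, $S:C\to C$ is nonexpansive, and $\mathcal F=F(S)\cap VI(C,A)$ is nonempty. Take $\{r_n\}$ in a compact subinterval of $(0,2\mu)$ and $\{\alpha_n\}$ in a compact subinterval of $(0,1)$. For every $x_0\in C$, the iterates*

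$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-r_nAx_n)$$

*converge weakly to a point $\bar x\in\mathcal F$, and $P_{\mathcal F}x_n\to\bar x$.*

In 2012, Zhang [4, Theorem 2.1] established the following result for strict pseudocontractions and monotone inclusions. A version for finitely many inclusions is stated in [4, Theorem 2.2].

**Theorem 1.2.** *Suppose that $S:C\to C$ is a $\kappa$-strict pseudocontraction, $A,B:C\to H$ are inverse-strongly monotone with constants $\mu,\nu$, and $M,W$ are maximal monotone with domains in $C$. Suppose also that $\mathcal F=F(S)\cap(A+M)^{-1}(0)\cap(B+W)^{-1}(0)$ is nonempty. Starting from $x_0\in C$, set*

$$\begin{cases}y_n=\gamma_n(I+r_nM)^{-1}(x_n-r_nAx_n)+(1-\gamma_n)(I+s_nW)^{-1}(x_n-s_nBx_n),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(\beta_ny_n+(1-\beta_n)Sy_n\big),\end{cases}$$

*where*

(a) *$\{r_n\}$ and $\{s_n\}$ lie in compact subintervals of $(0,2\mu)$ and $(0,2\nu)$, respectively;*

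(b) *$\{\alpha_n\}$ and $\{\gamma_n\}$ lie in a compact subinterval of $(0,1)$, and $\{\beta_n\}\subset(0,1)$ satisfies $\beta_n\ge\kappa$ and $\sup_n\beta_n<1$.*

*Then $\{x_n\}$ converges weakly to a point $\bar x\in\mathcal F$, and $P_{\mathcal F}x_n\to\bar x$.*

The proof in [4] rests on six quoted lemmas. Among them are the lemmas of Schu [5] and Opial [6], the Lipschitz and demiclosedness results of Marino and Xu [7], and a projection lemma from [3]. It first shows that $Ax_n\to Ap$ and $Bx_n\to Bp$ for $p\in\mathcal F$, and then makes a second round of estimates to show that the residuals vanish.

A shorter argument can be assembled from the general theory of splitting methods. The shortest assemblies known to us need four groups of results.

1. A descent estimate for the forward-backward step. It comes from the composition rule for averaged mappings ([8] and [9, Proposition 2.4]) or from Svaiter's approximate resolvents [10].
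2. A closedness principle for varying step sizes. One may use the maximality of $A+M$ and the closedness of its enlargements, as in [10]. Alternatively, one may use parametric demiclosedness and the continuity of the resolvent in its parameter; see [11, Lemma 2.1 and Theorem 2.3].
3. The nonexpansiveness of $\beta_nI+(1-\beta_n)S$ and the demiclosedness of $I-S$ [2,7].
4. The convergence theorems for Fejér monotone sequences and for their projections, collected in [12, Fact 2.1].

In this article, the first three groups are replaced by inequality (1.4) below, which is proved by completing a square. It compares two forward-backward steps whose base points and step sizes are unrelated. Taking the second step at a solution gives descent. Taking it at a weak cluster point, with a fixed step size, shows that this point is a solution. By (1.1), the step involving $S$ is covered as well. The fourth group is replaced by the single chain (1.5).

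Apart from the existence of the resolvents and projections that occur in the statement, we use only basic Hilbert space facts. Bounded sequences have weak cluster points, and closed convex sets are weakly closed. If $f_n\to f$ and $u_n\rightharpoonup u$, then $\langle f_n,u_n\rangle\to\langle f,u\rangle$. For $t\in[0,1]$,

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{1.2}$$

We need two lemmas. Their conclusions are known, and the simplification lies in how they are proved. The sources of the ideas are given in Remark 1.1.

**Lemma 1.3.** *Let $A:C\to H$ be $\mu$-inverse-strongly monotone and let $M:H\to2^H$ be maximal monotone. Put $Z=(A+M)^{-1}(0)$, and put $T_rx=(I+rM)^{-1}(x-rAx)$ for $x\in C$ and $r>0$.*

(a) *For all $x\in C$, $p\in Z$ and $r>0$,*

$$\|T_rx-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\mu}\Big)\|x-T_rx\|^2.$$

(b) *If $\{x_n\}\subset C$, $x_n\rightharpoonup z$, $\inf_nr_n>0$ and $x_n-T_{r_n}x_n\to0$, then $z\in Z$.*

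(c) *$Z$ is closed and convex.*

**Proof.** By the definition of the resolvent,

$$u=T_rx\iff\frac{x-u}{r}-Ax\in Mu. \tag{1.3}$$

In particular, $Z$ is the fixed point set of each $T_r$.

Let $x,z\in C$ and $r,s>0$. Put $u=T_rx$, $v=T_sz$ and $d=(x-u)-(z-v)$. We claim that

$$\Big\langle\frac{x-u}{r}-\frac{z-v}{s},\ v-u\Big\rangle\le\frac{\|d\|^2}{4\mu}. \tag{1.4}$$

Write $g=Ax-Az$. By (1.3) and the monotonicity of $M$, the left-hand side is at most $\langle g,v-u\rangle$. The claim follows because

$$\langle g,v-u\rangle=\langle g,d\rangle-\langle g,x-z\rangle\le\langle g,d\rangle-\mu\|g\|^2=\frac{\|d\|^2-\|d-2\mu g\|^2}{4\mu}.$$

(a) Take $z=p$, so that $v=p$. Multiplying (1.4) by $2r$ gives

$$\|x-u\|^2+\|u-p\|^2-\|x-p\|^2=2\langle x-u,p-u\rangle\le\frac r{2\mu}\|x-u\|^2.$$

(b) Since $C$ is weakly closed, $z\in C$. Apply (1.4) with $x=x_n$, $r=r_n$ and $s=\mu$. The points $u_n=T_{r_n}x_n$ satisfy $x_n-u_n\to0$, $(x_n-u_n)/r_n\to0$ and $u_n\rightharpoonup z$, while $v=T_\mu z$ does not depend on $n$. In the limit,

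$$\frac{\|z-v\|^2}{\mu}\le\frac{\|z-v\|^2}{4\mu}.$$

Hence $z=v=T_\mu z$, that is, $z\in Z$.

(c) A point $p\in C$ lies in $Z$ if and only if $\|T_\mu x-p\|^2\le\|x-p\|^2$ for all $x\in C$. One direction follows from (a), and the other follows on taking $x=p$. After $\|p\|^2$ is cancelled, each of these conditions is a continuous affine inequality in $p$. □

**Lemma 1.4.** *Let $D\subset H$ be nonempty, closed and convex. Suppose that $\|x_{n+1}-p\|\le\|x_n-p\|$ for all $p\in D$ and $n\ge0$, and that every weak cluster point of $\{x_n\}$ lies in $D$. Then $\{x_n\}$ converges weakly to a point $\bar x\in D$, and $P_Dx_n\to\bar x$.*

**Proof.** The sequence is bounded. Let $z$ be any weak cluster point. Since $z\in D$, the limit $\ell=\lim_k\|x_k-z\|^2$ exists. Put $p_n=P_Dx_n$. For $k\ge n$,

$$\|x_k-z\|^2+2\langle x_k-z,z-p_n\rangle+\|z-p_n\|^2=\|x_k-p_n\|^2\le\|x_n-p_n\|^2\le\|x_n-z\|^2. \tag{1.5}$$

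Fix $n$ and let $k\to\infty$ along a subsequence on which $x_k\rightharpoonup z$. This gives $\|z-p_n\|^2\le\|x_n-z\|^2-\ell$, so $p_n\to z$. Thus $\lim_np_n$ is the only weak cluster point of the bounded sequence $\{x_n\}$, and hence is its weak limit. □

**Remark 1.1.** The completion of the square in (1.4) is the one behind the transportation formula of Monteiro and Svaiter [10, Lemma 2.8]. That formula corresponds to the case $z=v$, and it leads to (a) in [10]. For $r=s<2\mu$, inequality (1.4) expresses the known averagedness of $T_r$ [8,9]. Contreras and Peypouquet [13] use another inequality with two step sizes to compare forward-backward trajectories. Testing monotonicity at a resolvent of the limit point is a form of Minty's classical device, and the argument for (c) is standard for quasi-nonexpansive mappings. The statement of Lemma 1.4 appears in [12, Fact 2.1], and the expansion in (1.5) is the one underlying Opial's lemma [6].

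## 2 Main results

We treat any finite number of inclusions at once, since this takes no extra work.

**Theorem 2.1.** *Let $S:C\to C$ be a $\kappa$-strict pseudocontraction and let $K\ge1$. For $m=1,\dots,K$, let $A_m:C\to H$ be $\mu_m$-inverse-strongly monotone and let $M_m:H\to2^H$ be maximal monotone with $D(M_m)\subset C$. Suppose that*

$$\mathcal F=F(S)\cap\bigcap_{m=1}^K(A_m+M_m)^{-1}(0)\ne\emptyset.$$

*Starting from $x_0\in C$, set*

$$\begin{cases}u_{n,m}=(I+r_{n,m}M_m)^{-1}(x_n-r_{n,m}A_mx_n),\\ y_n=\sum_{m=1}^K\gamma_{n,m}u_{n,m},\\ w_n=\beta_ny_n+(1-\beta_n)Sy_n,\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)w_n.\end{cases} \tag{2.1}$$

*Suppose that there are constants $a,b_1,\dots,b_K,c,e,h,i$ such that, for all $n$ and $m$,*

(a) $0<a\le r_{n,m}\le b_m<2\mu_m$;

(b) $\gamma_{n,m}\ge c>0$ *and* $\sum_{m=1}^K\gamma_{n,m}=1$;

(c) $\kappa\le\beta_n\le e<1$ *and* $0<h\le\alpha_n\le i<1$.

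*Then $\mathcal F$ is closed and convex, $\{x_n\}$ converges weakly to a point $\bar x\in\mathcal F$, and $P_{\mathcal F}x_n\to\bar x$.*

**Proof.** All points in (2.1) lie in $C$, because $C$ is convex and contains $S(C)$ and each $D(M_m)$.

Lemma 1.3 applies to each pair $(A_m,M_m)$. By (1.1), it also applies to the pair $(I-S,0)$, with $2\mu=1-\kappa$. For this last pair,

$$Z=F(S),\qquad w_n=T_{1-\beta_n}y_n,\qquad 0<1-e\le1-\beta_n\le2\mu.$$

In particular, $\mathcal F$ is closed and convex by Lemma 1.3(c).

Fix $p\in\mathcal F$ and put $\varepsilon=c\min_m\big(1-\frac{b_m}{2\mu_m}\big)>0$. Lemma 1.3(a) and the convexity of $\|\cdot\|^2$ give

$$\|w_n-p\|^2\le\|y_n-p\|^2\le\sum_{m=1}^K\gamma_{n,m}\|u_{n,m}-p\|^2\le\|x_n-p\|^2-\varepsilon\sum_{m=1}^K\|x_n-u_{n,m}\|^2. \tag{2.2}$$

By (1.2) and (2.2),

$$\begin{aligned}\|x_{n+1}-p\|^2&=\alpha_n\|x_n-p\|^2+(1-\alpha_n)\|w_n-p\|^2-\alpha_n(1-\alpha_n)\|x_n-w_n\|^2\\ &\le\|x_n-p\|^2-(1-i)\Big(\varepsilon\sum_{m=1}^K\|x_n-u_{n,m}\|^2+h\|x_n-w_n\|^2\Big).\end{aligned}$$

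So $\|x_n-p\|$ is nonincreasing, hence convergent, and the expression in large parentheses tends to $0$. Thus $x_n-w_n\to0$ and $x_n-u_{n,m}\to0$ for each $m$. Since $y_n$ is a convex combination of the $u_{n,m}$, we also have $x_n-y_n\to0$, and therefore $y_n-w_n\to0$.

Now suppose that $x_{n_j}\rightharpoonup z$. Then $y_{n_j}\rightharpoonup z$ as well. Apply Lemma 1.3(b) to each pair $(A_m,M_m)$ along $\{x_{n_j}\}$, and to the pair $(I-S,0)$ along $\{y_{n_j}\}$. This gives $z\in\mathcal F$. Lemma 1.4 with $D=\mathcal F$ finishes the proof. □

**Corollary 2.2.** *Theorem 1.2 holds.*

**Proof.** In Theorem 2.1, take $K=2$, the pairs $(A,M)$ and $(B,W)$, the step sizes $r_n$ and $s_n$, and the weights $\gamma_n$ and $1-\gamma_n$. The assumptions of Theorem 1.2 provide the constants in (a)–(c). □

**Remark 2.1.** Theorem 2.1 also contains [4, Theorem 2.2]. The lower bounds on $r_{n,m}$ and $\gamma_{n,m}$ there depend on $m$, and their minima serve as $a$ and $c$. The cases $K=1$ and $\beta_n=\kappa=0$ are allowed here too.

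**Remark 2.2.** The weighted estimate (2.2) is the usual one for strongly quasi-nonexpansive mappings; compare [14, Fact 2.7]. It is needed only once because the values of $A$ have been eliminated from (1.4). For the same reason, the proof never has to show that $\{A_mx_n\}$ converges or to identify its limit. Since $s$ is independent of $r$ in (1.4), it does not need a convergent subsequence of step sizes either.

## 3 Applications

The applications in [4] come from particular choices of the operators. We record two of them for finite families. The first concerns common minimizers.

**Theorem 3.1.** *Let $f_1,\dots,f_K:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and suppose that their set $\mathcal F$ of common minimizers is nonempty. Let $0<a\le r_{n,m}\le b<\infty$, and let $\gamma_{n,m}$ and $\alpha_n$ be as in Theorem 2.1. For every $x_0\in H$, the iterates*

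$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\sum_{m=1}^K\gamma_{n,m}\operatorname*{arg\,min}_{u\in H}\Big\{f_m(u)+\frac{\|u-x_n\|^2}{2r_{n,m}}\Big\}$$

*converge weakly to a point $\bar x\in\mathcal F$, and $P_{\mathcal F}x_n\to\bar x$.*

**Proof.** The subdifferential $\partial f_m$ is maximal monotone, its zeros are the minimizers of $f_m$, and $(I+r_{n,m}\partial f_m)^{-1}x_n$ is the displayed minimizer; see [15]. Apply Theorem 2.1 with $C=H$, $S=I$, $\kappa=\beta_n=0$, $A_m=0$, $\mu_m=b$ and $M_m=\partial f_m$. □

The second concerns variational inequalities.

**Theorem 3.2.** *Let $S$, the mappings $A_m$ and the parameters be as in Theorem 2.1, and suppose that $\mathcal F=F(S)\cap\bigcap_{m=1}^KVI(C,A_m)$ is nonempty. Starting from $x_0\in C$, run (2.1) with its first line replaced by*

$$u_{n,m}=P_C(x_n-r_{n,m}A_mx_n).$$

*Then $\{x_n\}$ converges weakly to a point $\bar x\in\mathcal F$, and $P_{\mathcal F}x_n\to\bar x$.*

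**Proof.** Put $N_Cu=\{f\in H:\langle f,y-u\rangle\le0\text{ for all }y\in C\}$ for $u\in C$, and $N_Cu=\emptyset$ otherwise. This operator is monotone. For $r>0$, the relation $x-u\in rN_Cu$ is the variational characterization of $u=P_Cx$. Hence $N_C$ is maximal monotone with resolvent $P_C$. By definition, $(A_m+N_C)^{-1}(0)=VI(C,A_m)$, so Theorem 2.1 applies with $M_m=N_C$. □

**Remark 3.1.** Theorem 1.1 is the case $K=1$, $\kappa=\beta_n=0$ of Theorem 3.2.
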